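# Learning To Help with a Small Rejector: The Exact Value of a Bit on the Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning to help, a rejector on a legacy device chooses which inputs go to a trainable server. The rejector is meant to be small, yet the known optimal rules allow it to be any function. We determine what a rejector of $B$ bits can achieve, whatever its architecture, for Gaussian inputs and a noisy linear target in dimension $d$. The server is unrestricted, learns from $n$ offloaded samples, and may rewrite the rejector after each one. When $B$ and $n$ are proportional to $d$, we find the exact limit of the optimal risk. It is attained by rejectors built from a quantized copy of the server's model. It follows that no rejector with $o(d)$ bits beats a confidence-based rule. For noiseless labels, it also follows that hard cases improve the constant in the server's learning curve but not its exponent: each extra bit per weight at best halves the number of offloads needed. We prove this last bound, up to a constant, in every dimension $d\ge3$.

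## I. Introduction

A model built into a physical device may stay in service long after it has become outdated. Wu and Sarwate [1] proposed *learning to help* for this situation. The client classifier $m$ is frozen, and one trains a server classifier $e$ together with a rejector $r$ that runs on the device and decides when to offload.

Their experiments give two findings. Learned rejectors beat rules based on the client's confidence, and joint training beats separate training. To explain the second, they suggest that the server improves faster because the rejector feeds it harder cases.

Both findings depend on a resource that Bayes-optimal rules ignore, namely the size of the rejector. With equal penalties for client and server errors, the Bayes rejector offloads only when the client is more likely wrong than right. A device able to run it could flip its own binary prediction and dispense with the server. The central question is therefore how much help a *small* rejector can obtain.

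We answer this question in the Gaussian teacher–student model. We constrain only the number of bits that specify the rejector, so our lower bounds cover networks, trees, hash tables and all other architectures.

The contributions of this work are:

- we find the exact optimal risk as a function of rejector size, number of offloads, training coverage, legacy quality, label noise and costs, with a converse against all adaptive protocols (Theorem 1);
- we show that beating confidence-based rejection requires $\Omega(d)$ bits, and we compute the exact factor by which hard cases can accelerate the server (Corollaries 1 and 2);
- we prove a matching non-asymptotic lower bound (Theorem 2). Unless its coverage is exponentially small, a rejector gives the exponential savings of active learning only if it is about as large as an accurate copy of the target.

## II. Problem Formulation

**Notation.** Let $\gamma=N(0,I_d)$, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Pi_V$ be the orthogonal projection onto $V$. Throughout, $Z\sim N(0,1)$ and $g\sim N(0,I_d/d)$ are independent of everything else, and $\operatorname{sign}0=1$.

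The client is $m(x)=\operatorname{sign}\langle v,x\rangle$, where $v$ is known, $|v|^2=1-\sigma^2$ and $\sigma\in(0,1]$. The true weights are $w\sim N(v,\sigma^2I_d/d)$, so $\sigma$ measures how outdated the client is. Inputs have law $\gamma$. Labels are
$$y=\operatorname{sign}(\langle w,x\rangle+\tau\xi),$$
where $\tau\ge0$ and $\xi$ is fresh standard normal noise.

A rejector is a measurable function $r:\mathbb R^d\to[0,1]$ giving the probability of offloading. With offloading cost $c_e\ge0$ and server error cost $c_1\ge0$, the risk of [1] is
$$R(r,e)=\mathbb E\big[(1-r(x))\mathbf 1_{m(x)\ne y}+r(x)\,(c_e+c_1\mathbf 1_{e(x)\ne y})\big].$$

A *$B$-bit device*, for $B\ge1$, is any set $\mathcal R$ of at most $2^B$ rejectors. It is fixed before $w$ is drawn and may depend on $v$ and all parameters. The index of the current rejector is the only state the device carries between rounds. A *protocol* consists of a device and a server strategy for two phases.

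1. **Training.** In round $k=0,\dots,n-1$ the server installs some $r_k\in\mathcal R$ with coverage $\mathbb E_\gamma r_k\ge\alpha_d$. The device scans fresh inputs until it offloads one. The server thus receives $x_k$ with law $P_{r_k}\propto r_k\gamma$, and obtains its label $y_k$.
2. **Deployment.** The server installs any $r\in\mathcal R$ and chooses any classifier $e$.

Every choice may depend on the history $T_k$, which consists of the first $k$ samples and the server's private randomness. Training on the offloaded samples is our model of feeding the server hard cases. Taking $\alpha_d=1$ gives separate training on random samples.

Let $R_d^*$ be the infimum of $\mathbb E R(r,e)$ over all protocols. We fix $\sigma,\tau,c_e,c_1$ and let $d\to\infty$ with
$$\frac nd\to a\in[0,\infty),\qquad \frac Bd\to b\in[0,\infty),\qquad \alpha_d\to\alpha\in[0,1],\qquad \ln\frac1{\alpha_d}=o(d). \tag{1}$$
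The last condition lets the device scan any subexponential number of inputs per offload.

## III. Related Work

### A. Learning to Reject, Defer and Help

Rejection goes back to Chow [3]. Cortes, DeSalvo and Mohri [4] made the rejector a separate model, and Mozannar and Sontag [5] gave consistent losses for deferring to a fixed expert. Consistency results for learning to help [1], [2] range over all measurable rejectors. Charusaie et al. [6] bound a worst-case gap between joint and staged training using VC dimensions. Jitkrittum et al. [7] compare confidence-based deferral with the Bayes rule. These works do not optimize over all rejectors of a given size.

### B. Selecting Training Data

The optimal learning curve for random samples was predicted by Opper and Haussler [8] and proved by Barbier et al. [9]. Unrestricted selection gives exponential convergence for noiseless labels [10], [11], and [12] gives replica predictions for selection from a pool.

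The closest work is by Sorscher et al. [13]. Using the replica method, they predict that pruning by the margin of an imperfect linear probe eventually gives a power law. Rigorous asymptotics are known for selection by a given surrogate model [14] and for two-stage selection [15], and [16] optimizes selection schedules for online learning. To our knowledge, no earlier result gives the optimum over all selectors of a given size, all adaptive strategies and all learners.

### C. Tools

Our quantization formula has the form of Gaussian remote source coding [17]. Exchanging samples for a Gaussian channel is the idea of the interpolation method [9], [18]. We apply it to convex functions of the posterior mean, for adaptively selected samples. We also use an entropy-increment argument as in [19], the near-linearity of random projections observed in [20], and stochastic localization [21].

## IV. Learning to Help with a $B$-Bit Rejector

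### A. Optimal Risk

Define $\kappa_\alpha$ by $\mathbb P(|Z|\le\kappa_\alpha)=\alpha$. Let $Z_\alpha$ be an independent standard normal conditioned on $[-\kappa_\alpha,\kappa_\alpha]$, with $Z_0=0$. Set
$$F(t)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)},\qquad G(p,s)=\frac1{s+\tau^2}\,\mathbb E F\!\left(\frac{\sqrt p\,Z_\alpha+\sqrt{1-s-p}\,Z}{\sqrt{s+\tau^2}}\right).$$
Here $G(p,s)$ is the Fisher information in one selected label when the server has squared error $s$ and the rejector knows a part of the true score of variance $p$. The size of the rejector enters through
$$p(s)=1-\sigma^2+\beta(\sigma^2-s),\qquad \beta=1-4^{-b}.$$
Let $s_*$ be the continuous, positive, decreasing solution of
$$\frac1{s_*(a)}=\frac1{\sigma^2}+\int_0^aG\big(p(s_*(t)),\,s_*(a)\big)\,dt,\qquad a\ge0. \tag{2}$$
It is constructed in Appendix B, and Theorem 1 implies that it is unique.

To describe deployment, let $W$ be a standard Brownian motion, $Y=\operatorname{sign}W_{1+\tau^2}$ and $q_0=1-\sigma^2$. The client, rejector and server see $W$ up to times $q_0\le q_1\le q_2$ respectively. The resulting risk is
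$$\mathsf R(q_1,q_2)=\mathbb E\min\Big\{\mathbb P(\operatorname{sign}W_{q_0}\ne Y\mid W_{q_0},W_{q_1}),\ \ c_e+c_1\mathbb P(\operatorname{sign}W_{q_2}\ne Y\mid W_{q_1})\Big\}. \tag{3}$$

**Theorem 1.** *Under (1),*
$$\lim_{d\to\infty}R_d^*=\mathsf R\big(p(s_*(a)),\,1-s_*(a)\big).$$
*The least mean squared error with which the server can estimate $w$ tends to $s_*(a)$. Its least classification error tends to*
$$\varepsilon(a)=\frac1\pi\arccos\sqrt{\frac{1-s_*(a)}{1+\tau^2}}.$$
*The protocol of Section IV-B attains all three limits.*

The proof is in Appendices A–G. The converse has two main steps. First, any rejector acts essentially through a subspace of dimension $o(d)$. Second, the server cannot use adaptive selection to steer its estimate toward one of the device's $2^B$ subspaces. We show this by comparing the posterior mean with an isotropic Gaussian vector through convex test functions.

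### B. An Optimal Protocol

Let $\mu_k=\mathbb E[w\mid T_k]$ and $\varrho_k=(\sigma^2-s_*(k/d))^{1/2}$. For each $k\le n$, fix a codebook that covers the ball of radius $\varrho_k$ about $v$ to within distance $2^{-b}\varrho_k+o(1)$. For $b>0$, Rogers' covering theorem [23] provides one with at most $2^B/(n+1)$ points. For $b=0$, use $\{v\}$. Let $\hat w_k$ be the codeword nearest to $\mu_k$.

- **Training.** Send $\hat w_k$ at round $0$ and then on any fixed schedule with gaps $o(d)$. With $\hat w$ the latest codeword, the device offloads $x$ if $|\langle\hat w/|\hat w|,x\rangle|\le\kappa_{\alpha_d}$. If $\hat w=0$, it uses a fixed unit vector.
- **Deployment.** The server uses $e(x)=\operatorname{sign}\langle\mu_n,x\rangle$. The device takes the cheaper option in (3), evaluated at $(W_{q_0},W_{q_1})=(\langle v,x\rangle,\langle\hat w_n,x\rangle)$ with $q_1,q_2$ as in Theorem 1.

This uses at most $2^B$ rejectors. The number of updates may grow arbitrarily slowly with $d$, and the training phase does not depend on $c_e$ or $c_1$.

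### C. Confidence-Based Rules and Hard Cases

**Corollary 1.** *If $B=o(d)$, the optimal risk is attained asymptotically by rejectors that depend only on the client's confidence $|\langle v,x\rangle|$, both in training and in deployment.*

**Corollary 2.** *Let $\tau=0$. As $a\to\infty$,*
$$\varepsilon(a)\sim\frac{c_*}{S\,a},\qquad S=\frac{2\Phi(2^b\kappa_\alpha/\sigma)-1}{\alpha},\qquad c_*=\frac{\sqrt{2/\pi}}{\int F}\approx0.442,$$
*where $S=2^b/\sigma$ when $\alpha=0$.*

Both are proved in Appendix H. Separate training has $S=1$, which recovers the constant of [8]. So hard cases do accelerate the server, as suggested in [1], and the best possible speedup is $S\le\min\{1/\alpha,\,2^b/\sigma\}$.

### D. A Bound in Every Dimension

The power law in Corollary 2 does not depend on sending $d$ to infinity first.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $\tau=0$ and all $d\ge3$, $n$, $B$ and $\alpha_d$, every protocol satisfies*
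$$\mathbb P(e(x)\ne y)\ \ge\ c\,\sigma\min\Big\{1,\ \frac dn\,\big(\alpha_d2^{-B}\big)^{1/d}\Big\}.$$

The proof is in Appendix I. For fixed $\sigma$ and $\varepsilon\to0$, reaching error $\varepsilon$ with $O(d\log(1/\varepsilon))$ offloads therefore requires
$$B+\log_2(1/\alpha_d)\ge(1-o(1))\,d\log_2(1/\varepsilon).$$

## V. Numerical Values

The table evaluates the speedup $S$ for $\sigma=1/2$, that is, for a legacy client with error $1/6$.

| Training coverage | $b=0$ | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|---|
| $\alpha=0.5$ | 1.65 | 1.99 | 2.00 | 2.00 |
| $\alpha=0.1$ | 1.98 | 3.85 | 6.85 | 9.56 |
| $\alpha\to0$ | 2 | 4 | 8 | 16 |

Bits beyond about $\log_2(\sigma/\alpha)$ per weight do little for training.

## VI. Conclusion

For Gaussian inputs and a linear target, we found the best risk that a legacy device can reach with a rejector of a given size. No architecture improves on quantizing the server's model. The proofs use isotropic inputs and a log-concave posterior, and the covering codes are not claimed to be computationally efficient. Nonlinear targets, several servers, and a limit on total downlink traffic are left open.

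## Appendix

### A. Key Facts and Conventions

Put $L=\ln(2/\alpha_d)$ and $D=2+\sqrt{Ld}$. Both are $o(d)$. Every $o(1)$ is uniform over protocols and round indices. For random variables, $X\approx X'$ means $\mathbb E|X-X'|=o(1)$. The letter $K$ denotes constants independent of $d$.

Call a law $\nu$ *regular* if its density is $\exp(-d|w|^2/2)$ times a log-concave function. Write $\mu$ for its mean, $C$ for its covariance, $s=\operatorname{tr}C$ and $\theta=w-\mu$. Regular laws satisfy the Poincaré and sub-Gaussian inequalities [25]:
$$\operatorname{Var}f\le\tfrac1d\mathbb E|\nabla f|^2,\qquad \mathbb E\exp\langle z,\theta\rangle\le\exp(|z|^2/2d). \tag{4}$$
Consequently,
$$C\preceq I_d/d,\qquad \operatorname{Var}|\theta|^2\le4s/d,\qquad |\mathbb E[\theta f(\theta)]|^2\le\mathbb Ef^2/d. \tag{5}$$

For the analysis only, let $U_t=tw+W'_t$, where $W'$ is an independent Brownian motion in $\mathbb R^d$. The posterior given $\mathcal F=\sigma(T_k,U_{[0,t]})$ is regular, because the label and Gaussian likelihoods are log-concave and the selection factors do not involve $w$. For this posterior and any $\mathcal F$-measurable subspace $V$ of dimension at most $D$,
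$$|\Pi_V\mu|^2\approx|\Pi_Vw|^2,\qquad \langle v,\mu-v\rangle\approx0,\qquad |\mu-v|^2+s\approx\sigma^2,\qquad |\mu|^2+s\approx1. \tag{6}$$
The first two relations follow from $\mathbb E|\Pi_V\theta|^2\le D/d$ and $\mathbb E\langle v,w-v\rangle^2\le1/d$. For the third, expand $|(\mu-v)+\theta|^2=|w-v|^2\approx\sigma^2$ and use (5). The fourth follows from the second and third. All fixed moments of $|\mu|$ are bounded, by Jensen's inequality.

### B. Properties of $G$ and Existence of the Curve

Define
$$J(p,z,s)=\frac1{s+\tau^2}\,\mathbb EF\!\left(\frac{\sqrt p\,Z_\alpha+\sqrt z\,Z}{\sqrt{s+\tau^2}}\right),$$
so that $G(p,s)=J(p,1-s-p,s)$. For $p>1-s$, set $G(p,s)=G(1-s,s)$.

**Lemma 1.** *The function $F$ is even and log-concave. The functions $J$ and $G$ are Lipschitz when $s$ is bounded away from zero. The function $G$ is positive, nondecreasing in $p$ and nonincreasing in $s$. Equation (2) has a continuous solution decreasing from $\sigma^2$ to $0$.*

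*Proof.* We have $F(t)=H(t)H(-t)$ with $H(t)=\varphi(t)/\Phi(-t)$, and $(\ln H)''(t)=-\operatorname{Var}(Z\mid Z>t)<0$. Thus $F$ is even and log-concave. Its convolutions with symmetric log-concave laws are also even and log-concave, and hence nonincreasing in $|t|$.

Since $Z_\alpha$ and $Z$ are symmetric and $F''$ is bounded, $J$ has bounded continuous derivatives in $p$ and $z$. The same holds in $s$, since $tF'(t)$ is bounded.

Suppose $\alpha>0$ and $p\le1-s$. Then $(s+\tau^2)G(p,s)$ is the maximum of $\mathbb E[\chi F(W_{1-s}/\sqrt{s+\tau^2})]$ over weights $0\le\chi\le1/\alpha$ of mean one that depend on $W_{[0,p]}$. Indeed, the best weight selects the smallest values of $|W_p|$. This maximum is nondecreasing in $p$, and the case $\alpha=0$ follows by continuity.

Next, $G(p,s)$ is the Fisher information at $h=0$ in the observation
$$\big(Z_\alpha,\ W_{[0,1-p-s]},\ \operatorname{sign}(h+\sqrt p\,Z_\alpha+W_{1-p+\tau^2})\big).$$
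Decreasing $s$ enlarges the observation, so $G$ is nonincreasing in $s$. Both monotonicity properties pass to the extension.

Finally, let $\tilde G(p,u)=uG(p,u)$ for $p+u\le1$. It is nondecreasing in $u$, because $u/(u+\tau^2)$ is nondecreasing while the coefficients of $Z_\alpha$ and $Z$ inside $F$ decrease. The linear Volterra equation
$$\tilde G(p(u),u)\,\chi(u)=\sigma^{-2}+\int_u^{\sigma^2}\partial_2\tilde G(p(u'),u)\,\chi(u')\,du'$$
therefore has a continuous nonnegative kernel. Successive approximation gives a continuous positive solution on $(0,\sigma^2]$. Integrating the equation yields
$$\int_u^{\sigma^2}\tilde G(p(u'),u)\,\chi(u')\,du'=1-u/\sigma^2.$$
Since $p(u')\le1-\sigma^24^{-b}<1$, we have $\tilde G(p(u'),u)\to0$ uniformly as $u\to0$. Hence $\int_u^{\sigma^2}\chi\to\infty$. The inverse of $u\mapsto\int_u^{\sigma^2}\chi$ solves (2). ∎

From now on put $s_0=s_*(2a+1)/2$.

### C. Every Rejector Acts Through a Small Subspace

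**Lemma 2.** *Suppose $\mathrm{KL}(P\|\gamma)\le L$. There is a subspace $V=V(P)$ containing $v$, of dimension at most $D$, with the following property. For every $z\in\mathbb R^d$, the laws of $(\Pi_Vx,\langle z,x\rangle)$ under $P$ and under $P_V\otimes\gamma_{V^\perp}$ are within $(L/d)^{1/4}$ in total variation. Here $P_V$ is the marginal of $P$ on $V$.*

*Proof.* Start with $V=\operatorname{span}(v)$. While some unit vector $\omega\perp V$ satisfies
$$\mathrm{KL}(P_{V+\mathbb R\omega}\,\|\,P_V\otimes\gamma_{\mathbb R\omega})>\sqrt{L/d},$$
add it to $V$. By the chain rule, each step raises $\mathrm{KL}(P_V\|\gamma_V)$ by more than $\sqrt{L/d}$. This quantity is at most $L$, so there are at most $\sqrt{Ld}$ steps. Now apply Pinsker's inequality with $\omega$ along $\Pi_{V^\perp}z$. ∎

For a regular law $\nu$, define
$$J_P=\frac1{s+\tau^2}\,\mathbb E_{x\sim P}F\!\left(\frac{\langle\mu,x\rangle}{\sqrt{s+\tau^2}}\right).$$
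Let $P=P_r$ for a training rejector, let $V=V(P)$, and suppose $s\ge s_0$ and $|\Pi_V\mu|^2\le2$. Then
$$J_P\le J\big(|\Pi_V\mu|^2,\,|\Pi_{V^\perp}\mu|^2,\,s\big)+o(1). \tag{7}$$
To see this, use Lemma 2 to replace $\langle\mu,x\rangle$ by $\langle\Pi_V\mu,x\rangle+|\Pi_{V^\perp}\mu|Z$. After averaging over $Z$, the integrand is nonincreasing in $|\langle\Pi_V\mu,x\rangle|$. Among laws with density at most $1/\alpha_d$ relative to $\gamma_V$, the central slab therefore maximizes the integral. Finally, $Z_{\alpha_d}\to Z_\alpha$.

### D. The Effect of One Sample

**Lemma 3.** *Let $w\sim\nu$ be regular with $s\ge s_0$. Let $x\sim P$ be independent of $w$, with $\mathrm{KL}(P\|\gamma)\le L$, and let $y$ be its label. Put $\Delta=\mathbb E[w\mid x,y]-\mu$. Then, uniformly in $\nu$ and $P$,*
$$\mathbb P(y=1\mid x)\approx\Phi\big(\langle\mu,x\rangle/\sqrt{s+\tau^2}\big). \tag{8}$$
*Moreover, $\Delta$ can be coupled with a scalar $\zeta$ and a vector $\tilde x\sim\gamma$ independent of $\zeta$ so that*
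$$\mathbb E\zeta^2=J_P,\qquad \mathbb E\zeta^4\le K,\qquad \mathbb E|\Delta-\zeta C\tilde x|^2=o(1/d).$$

*Proof.* **Step 1: coupling.** Let $\omega=\mu/|\mu|$, or any unit vector if $\mu=0$, and let $t=\langle\mu,x\rangle$. Talagrand's inequality [22] bounds the squared Wasserstein distance to a standard Gaussian by twice the relative entropy. Apply it to the part of $x$ orthogonal to $\omega$, conditionally on $\langle\omega,x\rangle$, and add a fresh Gaussian coordinate along $\omega$. This gives $\tilde x\sim\gamma$ independent of $t$. The same inequality gives $\mathbb E\langle\omega,x\rangle^2\le2+4L$. Hence, by the chain rule,
$$\mathbb E|x-\tilde x|^2\le6L+3=o(d).$$

**Step 2: removing the linear part.** Put $\Lambda(z)=\mathbb P(z+\tau\xi\ge0)$ and $A(t)=\Phi(t/\sqrt{s+\tau^2})$, and define
$$\psi_t(z)=\Lambda(t+z)-A(t)-A'(t)z.$$
Under $N(0,s)$, the function $\psi_t$ is orthogonal to $1$ and $z$, and its second moment is at most $1$.

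Let $\theta$ be an independent centered sample of $\nu$, and let $\hat\theta=\sqrt s\,\theta/|\theta|$. By (5), $\mathbb E|\theta-\hat\theta|^2\le4/d$. Together with Step 1, this gives $\mathbb E(\langle\theta,x\rangle-\langle\hat\theta,\tilde x\rangle)^2=o(1)$.

Given $(t,\theta)$, the variable $z=\langle\hat\theta,\tilde x\rangle$ is $N(0,s)$. Changing $z$ by at most $h$ changes $\Lambda(t+z)$ by at most $\Lambda(t+z+h)-\Lambda(t+z-h)$, whose mean is at most $h/\sqrt s$. Therefore
$$\mathbb E\big(\psi_t(\langle\theta,x\rangle)-\psi_t(\langle\hat\theta,\tilde x\rangle)\big)^2=o(1). \tag{9}$$

**Step 3: the remainder is negligible.** Let $\theta'$ be an independent copy of $\theta$, and let $\rho$ be the cosine of their angle. The Hermite expansion of $\psi_t$ starts in degree two, so
$$\big|\mathbb E_{\tilde x}\,\psi_t(\langle\hat\theta,\tilde x\rangle)\,\psi_t(\langle\hat\theta',\tilde x\rangle)\big|\le\rho^2.$$
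By (4), $\mathbb E|\langle\theta,\theta'\rangle|^j\le Kd^{-j/2}$ for $j=2,3$. We have $\rho^2\le4\langle\theta,\theta'\rangle^2/s^2$ unless $|\theta|^2$ or $|\theta'|^2$ is below $s/2$. By (5),
$$\mathbb P(|\theta|^2<s/2)\le K/d,\qquad \mathbb E\big[|\langle\theta,\theta'\rangle|;\,|\theta|^2<s/2\big]\le Kd^{-3/2}.$$
Thus $\mathbb E\rho^2\le K/d$ and $\mathbb E|\langle\theta,\theta'\rangle|\rho^2\le Kd^{-3/2}$. These two quantities bound the second moments of $\mathbb E_\theta\psi_t(\langle\hat\theta,\tilde x\rangle)$ and $\mathbb E_\theta[\theta\,\psi_t(\langle\hat\theta,\tilde x\rangle)]$ respectively.

Combining this with (9), the last inequality in (5), and $\mathbb E|C(x-\tilde x)|^2=o(1/d)$, we obtain, with errors in $L^2$,
$$q:=\mathbb E_\theta\Lambda(t+\langle\theta,x\rangle)=A(t)+o(1),$$
$$N:=\mathbb E_\theta[\theta\,\Lambda(t+\langle\theta,x\rangle)]=A'(t)C\tilde x+o(d^{-1/2}).$$
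The first relation is (8).

**Step 4: Bayes' rule.** We have $\Delta=N/q$ if $y=1$, and $\Delta=-N/(1-q)$ otherwise. Generate $y$ by comparing an independent uniform variable with $q$. Set $\zeta=A'/A$ if that variable is below $A=A(t)$, and $\zeta=-A'/(1-A)$ otherwise. Then $\zeta$ is independent of $\tilde x$ and $\mathbb E\zeta^2=J_P$. Also $\mathbb E\zeta^4\le K$, because $\varphi^4/\Phi^3$ is bounded.

The two comparisons agree with probability $1-o(1)$. The denominator of $\zeta$ is below $\iota<1/2$ with probability at most $\iota$. So $\sqrt d\,(\Delta-\zeta C\tilde x)\to0$ in probability.

The updated posterior has density at most $1/\mathbb P(y\mid x)$ relative to $\nu$. Jensen's inequality and (4) with $z=d\Delta$ give
$$d|\Delta|^2\le2\ln\frac1{\mathbb P(y\mid x)}. \tag{10}$$
Thus $\sqrt d\,\Delta$ has bounded fourth moment, as does $\sqrt d\,\zeta C\tilde x$. The convergence therefore holds in $L^2$. ∎

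**Lemma 4.** *Fix $\epsilon>0$. Let $\Gamma(z)=\mathbb E\Gamma_0(z+\epsilon g)$, where $\Gamma_0$ is convex with $2$-Lipschitz gradient. For a regular prior $\nu$, put*
$$Q=\tfrac12\operatorname{tr}\big(C^2\nabla^2\Gamma(\mu-v)\big)\in[0,1/d].$$
*The expected increase of $\Gamma(\text{posterior mean}-v)$ is as follows.*

1. *For one sample as in Lemma 3, it is $J_PQ+o(1/d)$. Without the assumption $s\ge s_0$, it still lies in $[0,2/d]$.*
2. *For an observation of $U$ over a time $\lambda\le K$, it is $\lambda Q+o(1/d)$.*

*Proof.* We first show that the update $\Delta$ in case 2 also has the expansion of Lemma 3, with $\zeta=\sqrt\lambda$. The filtering equations [21] are
$$d\mu_t=C_t\,d\tilde W_t,\qquad dC_t=\sum_i\mathbb E_t[\theta_i\theta\theta^\top]\,d\tilde W_{t,i}-C_t^2\,dt,$$
where $\tilde W$ is a Brownian motion and $\mathbb E_t$ is the posterior expectation. For symmetric $H$ with $\|H\|_F=1$, (4) and (5) give $\operatorname{Var}_t(\theta^\top H\theta)\le4/d^2$. By Cauchy–Schwarz, $\|\mathbb E_t[\theta_i\theta\theta^\top]\|_F^2\le4/d^3$. Hence $\mathbb E\|C_t-C\|_F^2=O(d^{-2})$ for $t\le\lambda$, and so $\mathbb E|\Delta-C\tilde W_\lambda|^2=O(d^{-2})$.

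Now let $z=\mu-v$ and
$$\mathcal B(\Delta)=\Gamma(z+\Delta)-\Gamma(z)-\langle\nabla\Gamma(z),\Delta\rangle\in[0,|\Delta|^2].$$
The expected increase is $\mathbb E\mathcal B(\Delta)$. The bound $2/d$ follows from (10), which does not use $s\ge s_0$.

Since $|\mathcal B(\Delta)-\mathcal B(\Delta')|\le(|\Delta|+|\Delta'|)|\Delta-\Delta'|$, we may replace $\Delta$ by $\zeta C\tilde x$ at cost $o(1/d)$. The result is $\mathbb Ef(\zeta^2)-f(0)$, where
$$f(t)=\mathbb E\Gamma_0(z+X_t),\qquad X_t\sim N(0,\epsilon^2I_d/d+tC^2).$$
We have $f'(t)=\frac12\mathbb E\operatorname{tr}(C^2\nabla^2\Gamma_0(z+X_t))$, and the integrand lies in $[0,1/d]$ almost everywhere. The Gaussian formula for relative entropy gives $\mathrm{KL}(X_t\|X_0)\le t^2/(4\epsilon^4d)$. By Pinsker's inequality, $|f'(t)-Q|\le t\epsilon^{-2}d^{-3/2}$. Integrate in $t$ and use $\mathbb E\zeta^4\le K$. ∎

### E. Proof of the Converse for Training

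Let $\mathcal V$ be any fixed family of at most $3\cdot2^B$ subspaces of dimension at most $D$ that includes $V(P_r)$ for every training rejector. Put $\|z\|_{\mathcal V}=\max_{V\in\mathcal V}|\Pi_Vz|$.

**Proposition 1.** *For every protocol, uniformly in $k\le n$,*
$$|\mu_k-v|\le\varrho_k+o_{\mathbb P}(1),\qquad \|\mu_k-v\|_{\mathcal V}\le\sqrt\beta\,\varrho_k+o_{\mathbb P}(1).$$

*Proof.* **Step 1: Gaussian vectors.** For a unit vector $\omega$ and $t\in(0,1)$, the spherical cap bound gives
$$\mathbb P(\langle\omega,g\rangle\ge t|g|)\le(1-t^2)^{(d-1)/2}.$$
The unit sphere of each $V\in\mathcal V$ has an $\iota$-net of size $(3/\iota)^D=2^{o(d)}$. A union bound over all the nets tends to zero whenever $t^2>\beta$. Hence
$$\|g\|_{\mathcal V}\le\sqrt\beta+o_{\mathbb P}(1). \tag{11}$$

**Step 2: interpolation.** Fix $\eta\in(0,1]$. By Lemma 1, we can choose $0<\delta\le\min(\eta,s_0)$ such that
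$$G(p+\delta,u-\delta)\le(1+\eta)G(p,u)\qquad\text{for }p\in[0,1],\ u\in[2s_0,1].$$
For $k\le l\le n$, define
$$u_l=s_*\!\Big(\frac{(1+\eta)l}{d}\Big),\qquad \lambda_{l,k}=(1+\eta)G(p(u_k),u_l),\qquad t_{l,k}=\sum_{j=k}^{l-1}\lambda_{l,j},$$
$$M_{l,k}=\mathbb E\big[w-v\mid T_k,\,U_{[0,t_{l,k}]}\big].$$
Thus $M_{l,k}$ keeps the first $k$ samples and replaces the next $l-k$ by a Gaussian observation. At one end, $M_{l,l}=\mu_l-v$. At the other, (2) and a Riemann sum give $\sigma^{-2}+t_{l,0}/d=1/u_l+o(1)$. So $M_{l,0}$ has the law of $(\sqrt{\sigma^2-u_l}+o(1))\,g$.

Define the convex $1$-Lipschitz functions
$$h_l(z)=\max\Big\{|z|-\sqrt{\sigma^2-u_l},\ \ \|z\|_{\mathcal V}-\sqrt{\beta(\sigma^2-u_l)}\Big\},$$
and let $\pi_k=\max_{k\le l\le n}\mathbb P(h_l(M_{l,k})>\delta/5)$. We will show that
$$\max_{k\le n}\pi_k=o(1). \tag{12}$$

**Step 3: exchanging one sample.** Fix $k<l$. Let $\mu,s,Q$ refer to the posterior given $\mathcal F=\sigma(T_k,U_{[0,t_{l,k+1}]})$. From this posterior, $M_{l,k+1}$ is obtained by adding one sample from $P=P_{r_k}$. Likewise, $M_{l,k}$ is obtained by observing $U$ for a further time $\lambda_{l,k}$.

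With $V=V(P)$, define the $\mathcal F$-measurable event
$$\mathcal E=\big\{s\ge u_l-\delta,\ \ |\Pi_V\mu|^2\le p(u_k)+\delta\big\}.$$
We have $\mathbb E|M_{l,k}-(\mu-v)|^2=O(1/d)$, and $V$ is $T_k$-measurable and contains $v$. So (6) gives
$$s\approx\sigma^2-|M_{l,k}|^2,\qquad |\Pi_V\mu|^2\approx|\Pi_Vw|^2\approx1-\sigma^2+|\Pi_VM_{k,k}|^2.$$
If $h_l(M_{l,k})\le\delta/5$, the first right-hand side is at least $u_l-\delta/2$. If $h_k(M_{k,k})\le\delta/5$, the second is at most $p(u_k)+\delta/2$. Therefore
$$\mathbb P(\mathcal E^c)\le2\pi_k+o(1).$$

On $\mathcal E$, inequality (7), Lemma 1 and the choice of $\delta$ give
$$J_P\le G(|\Pi_V\mu|^2,s)+K\big||\mu|^2+s-1\big|+o(1)\le\lambda_{l,k}+K\big||\mu|^2+s-1\big|+o(1).$$
The middle term has mean $o(1)$ by (6). Apply both parts of Lemma 4 conditionally on $\mathcal F$, using the bound $2/d$ on $\mathcal E^c$. Summing over rounds gives, for every $\Gamma$ as in Lemma 4,
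$$\mathbb E\Gamma(M_{l,k})\le\mathbb E\Gamma(M_{l,0})+\frac4d\sum_{j<k}\pi_j+o(1). \tag{13}$$

**Step 4: closing the induction.** Take $\epsilon=\delta/40$, and let $\Gamma_0$ be the squared distance to the convex set $\{h_l\le\delta/10\}$. This function is convex with $2$-Lipschitz gradient. The set contains $0$, so $\Gamma_0(z)\le|z|^2$.

By (11), $M_{l,0}+\epsilon g$ lies in the set with probability $1-o(1)$. Hence $\mathbb E\Gamma(M_{l,0})=o(1)$. By Jensen's inequality $\Gamma\ge\Gamma_0$, and $\Gamma_0\ge\delta^2/100$ wherever $h_l>\delta/5$. So (13) yields
$$\pi_k\le\frac{400}{\delta^2d}\sum_{j<k}\pi_j+o(1).$$
Since $n=O(d)$, Gronwall's inequality proves (12). Taking $l=k$ and letting $\eta\to0$ proves the proposition. ∎

In particular, $\mathbb E|w-\mu_n|^2=\sigma^2-\mathbb E|\mu_n-v|^2\ge s_*(a)-o(1)$ for every protocol.

### F. Proof of Achievability for Training

Run the protocol of Section IV-B and keep the notation of Appendix E. The covering property and Proposition 1 give
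$$|\mu_k-\hat w_k|\le2^{-b}\varrho_k+o(1), \tag{14}$$
with error in $L^2$.

Let $s_{l,k}$ be the trace of the posterior covariance associated with $M_{l,k}$, and put
$$f_k=\max_{j\le k,\ j\le l\le n}(\mathbb Es_{l,j}-u_l)_+.$$
Then $f_0=o(1)$. By (6) and (12), $\mathbb E(u_l-s_{l,j})_+\le\delta/2+o(1)$. Hence
$$\mathbb E|s_{l,j}-u_l|\le f_k+\eta+o(1)\qquad(j\le k). \tag{15}$$

Consider the exchange in Step 3, where now $\mathbb P(\mathcal E^c)=o(1)$ and $s\approx s_{l,k}$. Let $k'\le k$ be the time of the last update, and let $V'$ be the line that defines the current slab. Under $P$, the variable $\langle\mu,x\rangle$ has exactly the law of $|\Pi_{V'}\mu|Z_{\alpha_d}+|\Pi_{V'^\perp}\mu|Z$. Thus $J_P\approx G(|\Pi_{V'}\mu|^2,s)$ on $\mathcal E$.

By (6), (14) and $\varrho_{k'}^2\le\sigma^2-u_{k'}$, the following holds up to errors that are $o(1)$ in $L^1$:
$$|\Pi_{V'}\mu|^2\approx|\Pi_{V'}\mu_{k'}|^2\ge|\mu_{k'}|^2-|\mu_{k'}-\hat w_{k'}|^2\ge p(u_{k'})-(s_{k',k'}-u_{k'}).$$
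Also $u_{k'}=u_k+o(1)$. Lemma 1 and (15) now give
$$\mathbb E\big[(\lambda_{l,k}-J_P)_+;\,\mathcal E\big]\le K(\eta+f_k)+o(1),$$
where $K$ does not depend on $\eta$.

Apply Lemma 4 with $\Gamma_0(z)=|z|^2$. Since $\mathbb Es_{l,k}=\sigma^2-\mathbb E|M_{l,k}|^2$, we get
$$\mathbb Es_{l,k+1}-\mathbb Es_{l,k}\le\frac Kd(\eta+f_k)+o(1/d).$$
Summing and applying Gronwall's inequality gives $f_n\le K\eta+o(1)$. As $\eta$ is arbitrary, $\mathbb E|w-\mu_n|^2\le s_*(a)+o(1)$. Together with Proposition 1, this shows that
$$|\mu_n-v|^2\to\sigma^2-s_*(a)\quad\text{in probability}. \tag{16}$$

### G. Proof of Theorem 1

The claim about mean squared error has been proved. Let $\mu,s$ now refer to the posterior given $T_n$. By (6) and Proposition 1, $s\ge s_*(a)-o_{\mathbb P}(1)$.

Apply (8) with $P=\gamma$. Up to $o(1)$ in $L^1$, the conditional costs of answering locally and of offloading to the best server are
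$$\ell_0(x)=\Phi\!\left(\frac{-m(x)\langle\mu,x\rangle}{\sqrt{s+\tau^2}}\right),\qquad \ell_1(x)=c_e+c_1\Phi\!\left(\frac{-|\langle\mu,x\rangle|}{\sqrt{s+\tau^2}}\right).$$
The second is attained by $e(x)=\operatorname{sign}\langle\mu,x\rangle$. The mean of the $\Phi$ term in $\ell_1$ is
$$\frac1\pi\arccos\frac{|\mu|}{\sqrt{|\mu|^2+s+\tau^2}}.$$
With (6), Proposition 1 and (16), this proves the claim about $\varepsilon(a)$.

**Lower bound on the risk.** For each $r\in\mathcal R$, apply Lemma 2 to the law proportional to $(1+r)\gamma$, whose relative entropy is at most $\ln2$. Include the resulting subspaces in $\mathcal V$.

For the deployed rejector $r$ and its subspace $V$, the lemma lets us replace $r$ by $\mathbb E_\gamma[r\mid\Pi_Vx]$ in $\mathbb E_\gamma[r(\ell_1-\ell_0)]$ at cost $o(1)$. The conditional risk is therefore at least
$$\mathbb E_\gamma\min\big\{\mathbb E_\gamma[\ell_0\mid\Pi_Vx],\ \mathbb E_\gamma[\ell_1\mid\Pi_Vx]\big\}-o_{\mathbb P}(1). \tag{17}$$

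Put $\hat q_1=q_0+|\Pi_V(\mu-v)|^2$ and $\hat q_2=q_0+|\mu-v|^2$. By (6), up to $o_{\mathbb P}(1)$, the Gram matrix of $(v,\Pi_V\mu,\mu)$ is the covariance of $(W_{q_0},W_{\hat q_1},W_{\hat q_2})$, and $s=1-\hat q_2$. The expectation in (17) is a continuous function of this matrix and $s$. It therefore equals $\mathsf R(\hat q_1,\hat q_2)+o_{\mathbb P}(1)$.

The function $\mathsf R$ is nonincreasing in $q_2$, because $\operatorname{sign}W_{q_2}$ is the Bayes classifier given $W_{[0,q_2]}$. It is nonincreasing in $q_1$ by Jensen's inequality. Proposition 1 gives
$$\hat q_1\le p(s_*(a))+o_{\mathbb P}(1),\qquad \hat q_2\le1-s_*(a)+o_{\mathbb P}(1).$$
The loss is bounded, so the lower bound follows.

**Upper bound on the risk.** For our protocol, include in $\mathcal V$ the span of $v$ and each deployment codeword. Take $V=\operatorname{span}(v,\hat w_n)$. By (16) and Proposition 1,
$$|\mu-\Pi_V\mu|^2\ge4^{-b}\varrho_n^2-o_{\mathbb P}(1).$$
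By (14),
$$|\mu-\Pi_V\mu|^2+|\Pi_V\mu-\hat w_n|^2=|\mu-\hat w_n|^2\le4^{-b}\varrho_n^2+o_{\mathbb P}(1).$$
Hence $\hat w_n-\Pi_V\mu\to0$ and $(\hat q_1,\hat q_2)\to(p(s_*(a)),1-s_*(a))$ in probability.

The two costs compared by the device thus differ by $o(1)$ in $L^1$ from the two conditional costs in (17). Choosing the smaller one attains (17) up to $o(1)$. ∎

### H. Proofs of the Corollaries

*Corollary 1.* For $b=0$, every codeword is $v$ and $q_1=q_0$. If $v\ne0$, the training rule thresholds $|\langle v,x\rangle|$. The two costs in (3) are even in $W_{q_0}$, so the deployment rule also depends only on $|\langle v,x\rangle|$.

If $v=0$, then $p\equiv0$ and (2) does not depend on $\alpha$. The protocol with $\alpha_d=1$ is then optimal, and its rejectors are constant. ∎

*Corollary 2.* Let $f_{p,s}$ be the density of $\sqrt p\,Z_\alpha+\sqrt{1-p-s}\,Z$, and put $\sigma_b=2^{-b}\sigma$. With $s=s_*(a)$ and $\tau=0$, equation (2) reads
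$$1-\frac s{\sigma^2}=\sqrt s\int_0^a\!\!\int_{\mathbb R}F(z)\,f_{p(s_*(t)),s}(\sqrt s\,z)\,dz\,dt.$$
For $p\le1-\sigma_b^2$ and $s\le\sigma_b^2/2$, the densities are bounded and jointly continuous. As $t\to\infty$, $p(s_*(t))\to1-\sigma_b^2$. Therefore
$$a\sqrt s\,f_{1-\sigma_b^2,0}(0)\int F\to1.$$

For independent standard normals $Z'$ and $Z$, the law of $Z'$ given $\sqrt{1-\sigma_b^2}\,Z'+\sigma_bZ=0$ is $N(0,\sigma_b^2)$. Bayes' rule gives $f_{1-\sigma_b^2,0}(0)=S/\sqrt{2\pi}$, and this is immediate when $\alpha=0$. Finally, $\varepsilon(a)\sim\sqrt s/\pi$. ∎

### I. Proof of Theorem 2

Here $K$ denotes absolute constants, and $M=(2^B/\alpha_d)^{1/d}$.

**Step 1: mass near a decision boundary.** For $f\ge0$ on the unit sphere, let $f^\circ(\omega)$ be its mean over the great subsphere orthogonal to $\omega$. Busemann's intersection inequality [24], applied to the star body with radial function $f^{1/(d-1)}$, states that
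$$\mathbb E(f^\circ)^d\le\big(\mathbb Ef^{d/(d-1)}\big)^{d-1}$$
under the uniform law. It extends to bounded measurable $f$ by approximation.

Let $f_r$ be the density of $x/|x|$ under $P_r$. It has mean $1$ and is at most $1/\alpha_d$, so $\mathbb E(f_r^\circ)^d\le1/\alpha_d$. Hence $h=\max_rf_r^\circ$, with the maximum over training rejectors, satisfies $\mathbb Eh^d\le M^d$.

**Step 2: information per label.** Fix $\delta\in(0,\sigma]$. Put $U=w+\delta g$ and $\tilde w=w+\sqrt2\,\delta g'$, where $g'$ is an independent copy of $g$. Given $(T_k,U)$, the law of $w/\delta$ is regular.

For a unit vector $\omega$, let $X=\sqrt d\,\langle w,\omega\rangle/\delta$, and let $t$ be its conditional mean. By (4), $\operatorname{sign}X$ differs from $\operatorname{sign}t$ with conditional probability at most $\exp(-t^2/2)$. The binary entropy of a probability $q$ is at most $2\sqrt q$. By Jensen's inequality, the conditional entropy of $\operatorname{sign}X$ is therefore at most
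$$2\exp(-t^2/4)\le K\,\mathbb E\big[\exp(-X^2/4)\mid T_k,U\big]\le\frac{K\delta}{\sqrt d}\,\varpi(\omega),$$
where $\varpi(\omega)$ is the conditional density of $\langle\tilde w,\omega\rangle$ at $0$.

The map $f\mapsto f^\circ$ is self-adjoint. So polar coordinates give
$$\int f_{r_k}\varpi=\frac{|\mathbb S^{d-2}|}{|\mathbb S^{d-1}|}\,\mathbb E\left[\frac{f_{r_k}^\circ(\tilde w/|\tilde w|)}{|\tilde w|}\ \Big|\ T_k,U\right],$$
and the ratio of areas is at most $\sqrt d$. Thus
$$H(y_k\mid x_k,T_k,U)\le K\delta\,\mathbb E\frac{h(\tilde w/|\tilde w|)}{|\tilde w|}.$$

Unconditionally, $\tilde w\sim N(v,\tilde\sigma^2I_d/d)$ with $\sigma^2\le\tilde\sigma^2\le3$. Its density relative to $N(0,4I_d/d)$ is at most $(4/\sigma)^d$, so $\mathbb Eh(\tilde w/|\tilde w|)^d\le(4M/\sigma)^d$. The noncentral chi-square law is a Poisson mixture of central ones, which gives
$$\mathbb E|\tilde w|^{-2}=\frac d{\tilde\sigma^2}\,\mathbb E\frac1{d-2+2N}\le\min\Big\{\frac3{\tilde\sigma^2},\frac2{|v|^2}\Big\}\le5,\qquad N\sim\mathrm{Poisson}\Big(\frac{d|v|^2}{2\tilde\sigma^2}\Big).$$
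Given $(T_k,U)$, the input $x_k$ is independent of $w$. Hölder's inequality and the chain rule now yield
$$I(w;T_n\mid U)\le Kn\delta M/\sigma.$$
Choose $\delta=\sigma\min\{1,d/(KMn)\}$, so that this information is at most $d$.

**Step 3: Fano's inequality.** Let $\hat\omega$ be the unit normal of a homogeneous halfspace that minimizes disagreement with $e$. By the triangle inequality, the error of $e$ is at least $\angle(w,\hat\omega)/(2\pi)$.

Given $U$, the vector $w$ is isotropic Gaussian with covariance at least $\delta^2I_d/(2d)$. If $w$ and $T_n$ were conditionally independent given $U$, the event $|\Pi_{\hat\omega^\perp}w|\le c_0\delta$ would have probability at most
$$\mathbb P(\chi^2_{d-1}\le2c_0^2d)\le\exp(-4d)$$
for a small absolute constant $c_0$. By data processing for relative entropy, its true probability is at most $(d+\ln2)/(4d)\le1/3$.

Also $\mathbb P(|w|>2)\le1/4$. So with probability at least $5/12$ the angle exceeds $c_0\delta/2$, and the error of $e$ is then at least $c_0\delta/(4\pi)$. ∎
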